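# False Alarms of the Bethe Hessian: Exact Miscount Probabilities and Run Lengths for Online Change-Point Detection in Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in a sequence of networks can be detected by tracking the number of negative eigenvalues of the Bethe Hessian $H_r$ of a sliding window. The time to a false alarm depends on how rarely this count is wrong, which consistency theorems do not determine. We determine it for random graphs with an arbitrary mean matrix whose entries are $O(1/N)$, at generic levels $r$ outside the bulk. An overcount has probability of order $N^{-\kappa(r)}$, with an explicit leading term. Here $\kappa$ is an integer-valued step function defined by an extremal problem on finite graphs. The same formula gives the probability of a spurious outlier of the non-backtracking matrix, in particular for Erdős–Rényi graphs. An undercount has probability $e^{-\Theta(N)}$. We deduce that the false alarm time is asymptotically exponential and find its mean, also for Markov-dependent layers. Summing a long window gives $\kappa=\lfloor r\rfloor$, whereas taking its union gives $\kappa\sim r^2/2$. Pruning short cycles makes the run length superpolynomial, and reacting only to a decrease makes it exponentially long.

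*AMS subject classification.* Primary 62L10, 60B20; Secondary 05C80, 62H30.

*Keywords and phrases.* Change-point detection, Bethe Hessian, Non-backtracking matrix, Average run length, Large deviations, Sparse networks.

## 1 Introduction

Many networks are observed as a sequence of sparse layers on a common vertex set. One often wants to know, while the layers are still arriving, whether the community structure has changed. Since Page (1954) and Lorden (1971), sequential procedures have been judged by their delay after a change and their run length when nothing changes. For networks, guarantees of this type are available for CUSUM statistics (Zhang et al., 2019; Yu et al., 2021).

Hwang et al. (2022) proposed a monitor that estimates no labels. It adds up the most recent layers, counts the negative eigenvalues of the Bethe Hessian, and stops when the count moves. Their guarantee concerns a single window of a symmetric block model with aggregated degree at least of order $\log N$. They left general models and dependent layers open. For block models of bounded degree, the count is now known to be correct with probability $1-o(1)$ (Stephan and Zhu, 2025; Dong and McKenzie, 2026). A monitor evaluates the count indefinitely, so its run length is decided by the $o(1)$ term. *This paper computes that term.* Our contributions are the following.

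- (a) We prove that, outside an event of superpolynomially small probability, the count splits exactly into a part due to the mean matrix and a part due to the short cycles. The same holds for the non-backtracking outliers. The mean matrix need not have blocks, low rank or equal row sums.
- (b) We obtain the probability of an overcount, including its leading constant, and the exponential order of the probability of an undercount. A sharp inequality for the non-backtracking spectral radius controls the exponent of the former.
- (c) We derive the limit law of the false alarm time and identify the detection time, for independent and for Markov-dependent layers.

Section 2 introduces the models and reviews earlier work. Section 3 defines the monitors, Section 4 states the results, and Section 5 gives an example. The proofs are in Appendices A–D.

## 2 Background and Preliminaries

*2.1. Notations.* Graphs have no loops but may have multiple edges. Two parallel edges form a cycle of length two. The *excess* of a finite graph $F$ with $v(F)$ vertices and $e(F)$ edges is $\mathrm{ex}(F)=e(F)-v(F)$. A *core* is a finite connected graph of minimum degree at least two. Cores have nonnegative excess, and those of excess zero are cycles. We write $m\mathsf K_v$ for the complete graph on $v$ vertices with every edge repeated $m$ times.

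The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. Constants $c,C>0$ and all asymptotic bounds depend only on the fixed parameters, and $N$ is taken large.

*2.2. Data Generative Models.* In the *single-window model*, $G$ is a graph on $[N]$ with adjacency matrix $A$. The entries $A_{ij}$, $i<j$, are independent, and each is a sum of $m$ independent Bernoulli variables, where $m$ is fixed. We put $P=\mathbb EA$.

In the *sequence model*, the pairs $i<j$ evolve independently, starting from $A^{(1)}_{ij}\sim\mathrm{Bernoulli}(p_{ij})$. At each later time $t$ the entry is redrawn with a fixed probability $\delta\in(0,1]$ and is kept otherwise. The redraw has mean $p_{ij}$ for $t<\tau$ and $\tilde p_{ij}$ for $t\ge\tau$. The case $\delta=1$ contains the sparse multilayer block models and degree-corrected block models of Hwang et al. (2022), conditionally on the labels and with connectivity constant on each side of $\tau$. The case $\delta<1$ is the link persistence mechanism of Barucca et al. (2018).

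Fix a window length $\theta<\tau$. For $t\ge\theta$, the window graph $G_t$ is of one of two kinds.

1. The *summed window*, used only when $\delta=1$, has adjacency matrix $\sum_{t-\theta<s\le t}A^{(s)}$. It is a single-window model with $m=\theta$.
2. The *union window* has adjacency matrix $\max_{t-\theta<s\le t}A^{(s)}$. It is a single-window model with $m=1$.

The mean matrix of $G_t$ is denoted by $P_t$.

*2.3. The Bethe Hessian Matrix.*

*2.3.1. Definitions.* Let $F$ have adjacency matrix $A_F$ and degree matrix $D_F$. Its non-backtracking matrix $B_F$ is indexed by directed edges, with $(B_F)_{fg}=1$ if $g$ starts where $f$ ends and is not the reversal of $f$. Its spectral radius is $\rho(F)$. For $r>1$ and complex $|u|<1$, put
$$H_r(F)=(r^2-1)I+D_F-rA_F,\qquad M_F(u)=I+\frac{u^2D_F-uA_F}{1-u^2}.$$
Then $H_r(F)=(r^2-1)M_F(1/r)$, and $M_F-I$ is additive over edge-disjoint unions. The Ihara–Bass formula (Bass, 1992) reads
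$$\det(I-uB_F)=(1-u^2)^{e(F)}\det M_F(u).\tag{2.1}$$

**Definition 1.** $\hat K_r(F)$ is the number of negative eigenvalues of $H_r(F)$, and $\hat K^*_r(F)$ is the number of eigenvalues of $B_F$ of modulus greater than $r$. Their targets $K_r=K_r(P)$ and $K^*_r$ are the numbers of eigenvalues $\mu$ of $P$ with $\mu>r$ and with $|\mu|>r$, respectively. All counts include algebraic multiplicity.

**Definition 2.** Consider the cores $F$ with edge multiplicities at most $m$ and $\rho(F)>r$. Let $\kappa=\kappa_m(r)\ge1$ be their least excess, and let $\mathcal F$ be the set of isomorphism types attaining it. Let $\mathcal A$ be the set of copies of members of $\mathcal F$ with vertices in $[N]$. A copy $\alpha$ is specified by its multiplicities $\alpha_{ij}$, and $\alpha\subset G$ means that $A_{ij}\ge\alpha_{ij}$ for all $i,j$.

*2.3.2. Background.* Krzakala et al. (2013) and Saade et al. (2014) introduced $B$ and $H_r$ into community detection. Bordenave et al. (2018) proved that, in a block model of mean degree $d$, the eigenvalues of $B$ outside a disc of radius $\sqrt d+o(1)$ approximate those of $P$. Stephan and Massoulié (2022) extended this to inhomogeneous graphs. For the Bethe Hessian at bounded degree, Mohanty et al. (2024) constructed negative directions. Stephan and Zhu (2025) identified the count when all expected degrees equal $d\ge2$, and Dong and McKenzie (2026) reached $d>1$. These results hold with probability tending to one. To our knowledge, the order of the failure probability was not known even for Erdős–Rényi graphs.

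The closest results concern regular graphs. Friedman (2008) discovered that small dense subgraphs, called tangles, create outliers with polynomially small probability. Friedman and Kohler (2014) obtained the sharp order just outside the bulk. Chen et al. (2024) proved a staircase of tail exponents for the permutation model, and noted that such a picture does not transfer between models. Theorem 2(i) below is a staircase theorem for graphs with independent edges, with planted structure allowed and with the leading constant.

Our proofs do not use these spectral theorems, but they borrow some ideas. Centered self-avoiding path matrices and their trace bounds come from Massoulié (2014). A Bethe Hessian with a rank-one correction appears in Hopkins et al. (2026). The insensitivity of bounded test vectors to edge changes is familiar from robust recovery. Our main step is to show that the generating function of the centered path matrices approximately inverts $M(u)+uP$ once short cycles have been removed.

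## 3 Online Change-point Detection Methods

Let $L=\lfloor(\log N)^{1/2}\rfloor$. The first algorithm isolates the part of a graph that can produce spurious eigenvalues.

---
**Algorithm 1** Pruning.

**Input:** A graph $G$ on $[N]$.

**Output:** A subgraph $T$ and the pruned graph $G^\circ$.

1. Start with $T$ having no vertices.
2. As long as possible, add to $T$ one of the following, breaking ties by a fixed rule:
   - a cycle of $G$ of length at most $L$ with at most one vertex in $T$;
   - a path of $G$ of length between $1$ and $L$ that uses no edge of $T$ and meets $T$ exactly in its two ends.
3. Return $T$ and the graph $G^\circ$ obtained by deleting the edges of $T$ from $G$.

---
**Algorithm 2** Bethe Hessian monitors.

**Input:** Window graphs $G_\theta,G_{\theta+1},\dots$ and a level $r$.

**Output:** One of the following stopping times.

1. *Two-sided rule:* $\hat\tau=\min\{t>\theta:\hat K_r(G_t)\ne\hat K_r(G_\theta)\}$.
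2. *Pruned rule:* $\hat\tau^\circ=\min\{t>\theta:\hat K_r(G^\circ_t)\ne\hat K_r(G^\circ_\theta)\}$.
3. *One-sided rule:* $\hat\tau^-=\min\{t>\theta:\hat K_r(G_t)<\hat K_r(G_\theta)\}$.

---

REMARK 1. With summed windows, $\hat\tau^-$ is the stopping rule in Algorithm 5 of Hwang et al. (2022), and $\hat\tau$ corresponds to their Theorem 11. We keep $r$ fixed, whereas they tune it on the first layers.

REMARK 2. Each step of Algorithm 1 can be carried out by breadth-first searches, so pruning takes polynomial time.

## 4 Theoretical Results

*4.1. Assumptions.* Fix constants $a,d\ge1$ and $b,\varepsilon>0$.

- (A) $P_{ij}\le a/N$ for all $i,j$, and $\|P\|\le d$.
- (B) The level $r>\sqrt d$ is fixed and is not an algebraic integer. Every eigenvalue $\mu$ of $P$ satisfies $\big||\mu|-r\big|\ge\varepsilon$.
- (C) Each Bernoulli variable in the model has mean at least $b/N$.

The arithmetic condition in (B) keeps $r$ off the jumps of the staircase. It excludes only countably many values and allows every non-integer rational. It also makes $\mathcal F$ finite (Lemma 2). Condition (C) is needed only for lower bounds.

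*4.2. Theoretical Results for a Single Window.* The first result accounts for every outlier.

**THEOREM 1.** *Under (A) and (B), with overwhelming probability,*
$$\hat K_r(G)=K_r+\hat K_r(T),\qquad \hat K^*_r(G)=K^*_r+\hat K^*_r(T),\qquad \hat K_r(G^\circ)=K_r .$$

It leads to the main theorem, which shows that the two kinds of error occur on different scales.

**THEOREM 2.** *Assume (A) and (B).*

*(i) The overcount probability is*
$$\mathbb P\big(\hat K_r(G)>K_r\big)=\sum_{\alpha\in\mathcal A}\ \prod_{i<j}\mathbb P(A_{ij}\ge\alpha_{ij})+O\big(N^{-\kappa-1+o(1)}\big).\tag{4.1}$$
*The same formula holds for $\mathbb P(\hat K^*_r(G)>K^*_r)$. The sum is $O(N^{-\kappa})$, and it is $\Theta(N^{-\kappa})$ under (C).*

*(ii) If $K_r\ge1$, then $e^{-aN}\le\mathbb P(\hat K_r(G)<K_r)\le e^{-cN}$.*

The exponent is controlled by a non-backtracking counterpart of the adjacency bound of Stanley (1987).

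**THEOREM 3.** *A core $F$ with positive excess and multiplicities at most $m$ satisfies*
$$(\rho(F)-1)(\rho(F)+m+1)\le 2m\,\mathrm{ex}(F),\tag{4.2}$$
*with equality if and only if $F=m\mathsf K_v$ for some $v$. For non-integer $r>1$,*
$$\kappa_m(r)=\lfloor r\rfloor\ \text{ if } m\ge\lfloor r\rfloor+2,\qquad \Big\lfloor\frac{r(r+1)}2\Big\rfloor\le\kappa_1(r)\le\frac{\lceil r\rceil(\lceil r\rceil+1)}2-1 .$$

**Corollary 1.** *Let $G$ be an Erdős–Rényi graph with edge probability $d/N$, where $d>1$. Let $z_2$ be an eigenvalue of $B_G$ of second largest modulus. If $r\in(\sqrt d,d)$ is not an algebraic integer, then*
$$\mathbb P(|z_2|>r)\sim N^{-\kappa_1(r)}\sum_{F\in\mathcal F}\frac{d^{\,e(F)}}{|\mathrm{Aut}\,F|}.$$
*If $n\in(\sqrt d,d]$ is an integer and $r<n$ is close enough to $n$, then $\mathcal F=\{\mathsf K_{n+2}\}$ and $\kappa_1(r)=(n-1)(n+2)/2$.*

*4.3. Theoretical Properties of the Stopping Times.* Take $m=\theta$ for summed windows and $m=1$ for union windows. Put $w=1+(\theta-1)\delta$ and
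$$\lambda_N=\sum_{\alpha\in\mathcal A}\chi(\alpha)\prod_{i<j}p_{ij}^{\alpha_{ij}},\qquad 
\chi(\alpha)=\begin{cases}\prod_{i<j}\binom{\theta}{\alpha_{ij}}-\prod_{i<j}\binom{\theta-1}{\alpha_{ij}}&\text{(summed)},\\[3pt] w^{e(\alpha)}-(w-\delta)^{e(\alpha)}&\text{(union)}.\end{cases}$$

**THEOREM 4.** *Suppose that there is no change, that $p_{ij}\ge b/N$ for $i\ne j$, and that $P_\theta$ satisfies (A) and (B).*

*(i) We have $\lambda_N=\Theta(N^{-\kappa})$. The variable $\lambda_N\hat\tau$ converges in law to a standard exponential variable, and $\lambda_N\mathbb E\hat\tau\to1$.*

*(ii) For every $k$, $\hat\tau^\circ>N^k$ with overwhelming probability.*

*(iii) $\mathbb P(\hat\tau^-\le e^{cN})=O(N^{-\kappa})$.*

After a change, each rule stops at a time that can be read from the mean matrices.

**THEOREM 5.** *Let $t_*$ be the first $t$ with $K_r(P_t)\ne K_r(P_\theta)$, and let $t_-$ be the first $t$ with $K_r(P_t)<K_r(P_\theta)$. Suppose that the time in question is finite and that (A) and (B) hold for all $P_t$ up to that time. Then, for every $k$,*
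$$\mathbb P(\hat\tau\ne t_*)=O(t_*N^{-\kappa}),\qquad \mathbb P(\hat\tau^\circ\ne t_*)=O(t_*N^{-k}),\qquad \mathbb P(\hat\tau^-\ne t_-)=O(N^{-\kappa}+t_-e^{-cN}).$$

The one-sided rule suffices for macroscopic changes of membership in positive semidefinite models.

**Corollary 2.** *Use summed windows. Let $p$ and $\tilde p$ be the off-diagonal parts of positive semidefinite matrices of rank at most $K$ with entries in $[0,a/N]$. Suppose that $\|\tilde p\|_F\le\|p\|_F+o(1)$ and $\|p-\tilde p\|_F\ge\eta>0$. There are $\theta$ and $c>0$, depending only on $a,K,\eta$, with the following property. Run the one-sided rule at every $r\in\mathbb Z+\frac12$ in $(\sqrt{\theta a},\theta a)$ at distance at least $1/4$ from the spectrum of $\theta p$. If $\theta<\tau\le e^{cN}$, the first alarm lies in $[\tau,\tau+\theta/2)$ with probability $1-O(1/N)$.*

In a degree-corrected block model with degree parameters $\psi_i$, the condition on $\|\tilde p\|_F$ holds if the connectivity matrix is unchanged and the sum of $\psi_i^2$ over each community changes by $o(N)$.

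## 5 An Example

Take the expected degrees of one setting in Hwang et al. (2022): three equal communities, with $N=1200$, $\rho=0.0059$ and $C=0.5$ in their notation, and $\theta=6$. The leading eigenvalues of the window mean are about $11.3$, $7.1$ and $7.1$, and the bulk radius is about $3.4$. Keep these degrees fixed, let $N\to\infty$, and choose $r$ slightly below $5$, so that $K_r=3$.

For summed windows, Theorem 3 and the finiteness of $\mathcal F$ give $\mathcal F=\{6\mathsf K_2\}$. A false alarm of $\hat\tau$ therefore occurs when one pair is linked in six consecutive layers, and
$$\mathbb E\hat\tau\sim\Big(\sum_{i<j}p_{ij}^6\Big)^{-1}=\Theta(N^4).$$
For union windows, $\mathcal F=\{\mathsf K_7\}$ and $\mathbb E\hat\tau=\Theta(N^{14})$. The two window means differ by $O(1/N)$ in norm, so the detection times in Theorem 5 are the same.

## 6 Conclusion

Spurious negative eigenvalues of the Bethe Hessian come, to leading order, from finitely many small subgraphs, while informative ones disappear only with exponentially small probability. This determines the run length of the counting monitor and shows how to lengthen it without changing the detection time.

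Our results require bounded expected degrees and a fixed level above the bulk edge. We have not treated levels that approach the edge, or dependence between different pairs. The exponent $\kappa_m(r)$ is characterized for all $m$ and $r$, but a closed form for $\kappa_1(r)$ between the clique values remains open.

## Appendix A. Finite Graphs

In Lemmas 2 and 3, $r>1$ is not an algebraic integer. The modulus of an eigenvalue of an integer matrix is an algebraic integer. By (2.1), $M_F(u)$ is therefore invertible for every finite $F$ when $|u|=1/r$.

**Lemma 1.** *A nonempty proper subgraph $F'$ of a core $F$ has $\mathrm{ex}(F')<\mathrm{ex}(F)$.*

*Proof.* Count the ends of the edges outside $F'$. Every vertex outside $F'$ carries at least two. By connectivity, some vertex of $F'$ carries at least one. Hence $2(e(F)-e(F'))\ge2(v(F)-v(F'))+1$. ∎

**Lemma 2.** *For each $k$, $\|M_F(u)^{-1}\|$ is bounded uniformly over $|u|=1/r$ and over cores of excess at most $k$. Moreover, $\mathcal F$ is finite.*

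*Proof.* Let $F_n$ be cores of excess at most $k$, and let $u_n\to u$ with $0<|u|<1$. Suppose that $\|x_n\|_\infty=1$ and $\|M_{F_n}(u_n)x_n\|_\infty\to0$. We claim that some finite connected graph $F_0$, contained in infinitely many $F_n$, has $\det M_{F_0}(u)=0$.

The degrees of $F_n$ satisfy $\sum_i(d_i-2)\le2k$. Root $F_n$ at a vertex where $|x_n|=1$. Along a subsequence, the rooted balls of every radius stabilize and $x_n$ converges on them. The limit is a connected graph with bounded degrees, all but finitely many equal to two. It carries a bounded nonzero solution of $M(u)x=0$.

Such a graph is a finite connected graph $F_0$ with finitely many infinite rays attached. Along a ray, with value $x_0$ at its attachment vertex, the equation is $(1+u^2)x_j=u(x_{j-1}+x_{j+1})$. Boundedness forces $x_j=u^jx_0$. The ray then contributes $(u^2x_0-ux_1)/(1-u^2)=0$ to the equation at the attachment vertex. Thus $x$ restricts to a nonzero null vector of $M_{F_0}(u)$, proving the claim.

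The matrix $M_F(u)^{-1}$ is symmetric, so its operator norm is at most its $\ell^\infty$ operator norm. If the first assertion failed, the claim would give a finite $F_0$ with $M_{F_0}(u)$ singular and $|u|=1/r$. This is impossible.

Suppose that $\mathcal F$ contains infinitely many distinct $F_n$. Their sizes tend to infinity. Their spectral radii are bounded, so we may assume that they converge. Apply the claim to null vectors at $u_n=1/\rho(F_n)$. It gives $\rho(F_0)\ge r$, and hence $\rho(F_0)>r$. Deleting leaves does not change the nonzero non-backtracking spectrum, so $F_0$ contains a core of spectral radius greater than $r$. By Lemma 1 its excess is less than $\kappa$, a contradiction. ∎

**Lemma 3.** *For a core $F$, each of $\hat K_r(F)\ge1$ and $\hat K^*_r(F)\ge1$ is equivalent to $\rho(F)>r$.*

*Proof.* Only the first equivalence needs proof. If $\rho(F)<r$, then $M_F(u)$ is invertible on $[0,1/r]$ and equals $I$ at $0$. It is therefore positive definite at $1/r$.

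Conversely, let $\hat K_r(F)=0$ and $u=1/r$. Then $M_F(u)$ is positive definite, with nonpositive off-diagonal entries. The Perron–Frobenius theorem gives $x>0$ with $M_F(u)x>0$. For a directed edge $f$ from $i$ to $j$, put $y_f=x_j-ux_i$. Direct calculation gives
$$y_f-u(B_Fy)_f=(1-u^2)(M_F(u)x)_j>0.$$
If $y_f\le0$, then some successor $g$ of $f$ has $y_g<0$. Repeating this gives an infinite walk along which $x$ strictly decreases, which is impossible. Hence $y>0$ and $uB_Fy<y$, so $\rho(F)<r$. ∎

*Proof of Theorem 3.* Write $k=\mathrm{ex}(F)$, $\rho=\rho(F)$ and $B=B_F$. For $f$ from $i$ to $j$, we have $(B\mathbf 1)_f=d_j-1$ and
$$(B^2\mathbf 1)_f=d_j-1+\sum_{l\ne j}(A_F)_{jl}(d_l-2)-(d_i-2).$$
The sum is at most $m(2k-d_j+2)$. Therefore
$$(B^2\mathbf 1+mB\mathbf 1)_f\le 2mk+m+1+d_j-d_i.\tag{A.1}$$

The matrix $B$ is irreducible for a core that is not a cycle (Kotani and Sunada, 2000). Let $\pi>0$ be its left Perron vector, normalized to have sum one, and let $x_i$ be the $\pi$-mass entering $i$. The eigenvalue equation shows that the mass leaving $i$ is $(d_i-1)x_i/\rho$. In particular, $\sum_i(d_i-1-\rho)x_i=0$. The $\pi$-average of $d_j-d_i$ is thus
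$$\sum_i d_ix_i\Big(1-\frac{d_i-1}{\rho}\Big)=-\frac1\rho\sum_i(d_i-1-\rho)^2x_i\le0 .$$
Averaging (A.1) gives $\rho^2+m\rho\le2mk+m+1$, which is (4.2).

Equality forces $F$ to be regular of degree $\rho+1$. Then $2k=v(F)(\rho-1)$, so equality reads $\rho+1=m(v(F)-1)$. This means that $F=m\mathsf K_v$, and these graphs do attain equality.

By Lemma 1, no multiplicity in $F$ exceeds $k+2$. Using (4.2) with $m=k+2$ gives $\rho\le k+1$, so $\kappa_m(r)\ge\lfloor r\rfloor$. The graph $(\lfloor r\rfloor+2)\mathsf K_2$ attains this bound when its multiplicity is allowed. For $m=1$, (4.2) gives the lower bound and $\mathsf K_{\lceil r\rceil+2}$ gives the upper bound. ∎

## Appendix B. Proof of Theorem 1

*B.1. The pruned subgraph.* Let $W$ be the vertex set of $T$, and let $\Pi$ be the coordinate projection onto $W$. We extend $M_T$ by the identity outside $W$.

Every component of $T$ is a core. When Algorithm 1 stops, $T$ contains every cycle of length at most $L$ and every path of length at most $L$ with both ends in $W$. Otherwise, that cycle or a segment between consecutive vertices of $W$ could still be added. In particular, $G^\circ$ is simple, has no cycle of length at most $L$, and has no path of length between $1$ and $L$ joining two vertices of $W$.

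**Lemma 4.** *For fixed $k$, $\mathbb P(\mathrm{ex}(T)\ge k)\le N^{-k+o(1)}$. W.o.p., all degrees of $G$ are at most $\log N$ and $|W|\le N^{o(1)}$.*

*Proof.* Since $\mathbb P(A_{ij}\ge s)\le P_{ij}^s$, a given labelled graph with $e$ edges lies in $G$ with probability at most $(a/N)^e$. A step of Algorithm 1 either adds a cycle disjoint from $T$ or raises the excess by exactly one.

If $\mathrm{ex}(T)\ge k$, take the first $k$ pieces that raised the excess, together with the at most $2k$ disjoint cycles to which they were attached. This subgraph has excess $k$, at most $3kL$ edges, and one of $(kL)^{O(k)}$ isomorphism types. A union bound gives probability at most $(kL)^{O(k)}a^{3kL}N^{-k}=N^{-k+o(1)}$. As $k$ is arbitrary, $\mathrm{ex}(T)<L$ w.o.p.

The probability of $s$ vertex-disjoint cycles of length at most $L$ is at most $(La^L)^s/s!$. For $s=\lceil e^2La^L+\log^2N\rceil$, this is at most $e^{-s}$. Hence $|W|\le L(s+L)=N^{o(1)}$ w.o.p. The degree bound follows from $\mathbb P(d_i\ge s)\le a^s/s!$. ∎

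*B.2. Centered path matrices.* In the sums below, a *path* of length $\ell$ is any sequence $\gamma=(\gamma_0,\dots,\gamma_\ell)$ of distinct elements of $[N]$. For a symmetric matrix $Y$, put $Y_\gamma=\prod_sY_{\gamma_{s-1}\gamma_s}$. Let $Y^{[\ell]}_{ij}$ be the sum of $Y_\gamma$ over paths of length $\ell$ from $i$ to $j$, so that $Y^{[0]}=I$. Set $X=A-P$ and $\Delta_\ell=X^{[\ell]}$. By (A) and the Cauchy–Schwarz inequality,
$$\|P^s\mathbf 1\|_\infty\le a\,d^{\,s}\qquad(s\ge0).\tag{B.1}$$

**Lemma 5.** *Let $\Lambda=\exp((\log N)^{1/3})=e^{o(L)}$. W.o.p., for all $1\le\ell\le L$,*
$$\|\Delta_\ell\|\le\Lambda d^{\ell/2},\qquad\|P\Delta_\ell P\|\le N^{-1/3}.$$

*Proof.* Let $q$ be an even integer with $q\sim(\log N)^{3/4}$. Consider $q$-tuples of paths of length $\ell$ whose union, taken as a simple graph $U$, has $h$ components. We claim that
$$\sum\big|\mathbb E\,X_{\gamma^1}\cdots X_{\gamma^q}\big|\le N^{h+o(1)}d^{q\ell/2}.\tag{B.2}$$
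In a nonzero term, each edge of $U$ lies on at least two paths. Thus $e(U)\le q\ell/2$ and $h\le q/2$. For $2\le s\le q$,
$$\mathbb E|X_{ij}|^s\le P_{ij}+(1+m^q)P_{ij}^2\le(1+N^{-1/2})P_{ij}.$$
Each term is therefore at most $2\prod_{ij\in U}P_{ij}$.

We count the tuples up to relabelling of vertices. Let $x=e(U)-v(U)+h$ be the number of edges outside a spanning forest of $U$. Every leaf of $U$ is an end of one of the paths, so the forest has at most $2q+2x$ leaves. It can be grown from $h$ roots by attaching at most $2q+2x$ pendant paths. Since $v(U)\le\log^2N$, there are at most $(\log N)^{O(q+x)}$ choices for the forest and the extra edges.

A path in $U$ is determined by its ordered ends and the set of extra edges it uses. Indeed, the symmetric difference of two such paths is a subgraph of the forest with all degrees even, so it is empty. Hence there are at most $(\log N)^{O(q+x)}2^{qx}$ classes of tuples.

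Within a class, bound each extra edge by $a/N$. Then sum over the labels of the pendant paths in reverse order, using (B.1). The result is at most
$$2N^ha^{2q+2x}d^{q\ell/2}(a/N)^x.$$
Both $(\log N)^{O(q)}$ and $2^q$ are $N^{o(1)}$, so summing over $x$ proves (B.2).

In $\mathbb E\,\mathrm{Tr}\,\Delta_\ell^q$ only $h=1$ occurs. Markov's inequality bounds the failure probability of the first assertion by $N^{1+o(1)}\Lambda^{-q}$, and $\log\Lambda^q\sim(\log N)^{13/12}$. Next, $h\le q/2$ gives
$$\mathbb E(P\Delta_\ell P)_{ij}^q\le(a/N)^{2q}N^{q/2+o(1)}d^{q\ell/2}\le\big(N^{-3/2+o(1)}\big)^q.$$
So w.o.p. every entry is at most $N^{-4/3}$ in modulus, which gives the second assertion. ∎

Let $\mathcal E$ be the event on which the w.o.p. conclusions of Lemmas 4 and 5 hold. The rest of this appendix is deterministic on $\mathcal E$. A superscript $\circ$ refers to $G^\circ$, and $\Delta^\circ_\ell=(A^\circ-P)^{[\ell]}$. We write $Y\approx Y'$ if $\|Y-Y'\|\le N^{-1/2+o(1)}$.

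A *word* is a product of at most $L+2$ factors from $\{A,P,\Pi\}$. Its row and column sums are at most $(\log N)^{L+2}=N^{o(1)}$. We will use two consequences.

- (W1) A word containing $P$ has entries at most $N^{-1+o(1)}$.
- (W2) A word containing both $P$ and $\Pi$ is $\approx0$.

For (W2), the factor $\Pi$ makes the sum of all entries at most $N^{o(1)}$. Together with (W1), this bounds the squared Frobenius norm by $N^{-1+o(1)}$.

**Lemma 6.** *On $\mathcal E$, for $1\le\ell\le L$ and $Z,Z'\in\{P,\Pi\}$,*
$$\|\Delta^\circ_\ell\|\le e^{o(L)}d^{\ell/2},\qquad\|Z\Delta^\circ_\ell Z'\|\le2N^{-1/3},\qquad \Delta^\circ_\ell P\approx\Delta_\ell P.$$

*Proof.* Put $S_\ell=A^{[\ell]}$ and $S^\circ_\ell=(A^\circ)^{[\ell]}$. Expand $X=A^\circ+A_T-P$ along each path, and note that $A^\circ\le A$ and $A_T\le\Pi A$ entrywise. Terms involving both $P$ and one of $A_T,\Pi$ are dominated entrywise by at most $3^L$ words covered by (W2). This gives $\Delta^\circ_\ell P\approx\Delta_\ell P$ and
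$$\Delta_\ell-\Delta^\circ_\ell\approx S_\ell-S^\circ_\ell,\qquad \Pi\Delta_\ell\approx\Pi S_\ell,\qquad \Pi\Delta^\circ_\ell\approx\Pi S^\circ_\ell,\qquad\Pi\Delta^\circ_\ell P\approx0.$$
By B.1, $\Pi S^\circ_\ell\Pi=0$. The second assertion now follows from Lemma 5.

We also obtain $\|\Pi S_j\|\le2\Lambda d^{j/2}$ for $0\le j\le L$. A path that uses an edge of $T$ visits $W$. Hence, entrywise,
$$0\le S_\ell-S^\circ_\ell\le\sum_{j=0}^{\ell}S_j\Pi S_{\ell-j}.$$
The right side has norm at most $4(L+1)\Lambda^2d^{\ell/2}$, which proves the first assertion. ∎

*B.3. An approximate inverse.*

**Lemma 7.** *Let $R(u)=\sum_{\ell=0}^Lu^\ell\Delta^\circ_\ell$. On $\mathcal E$, uniformly over $|u|\le1/r$,*
$$\|R(u)\|\le e^{o(L)},\qquad (M_{G^\circ}(u)+uP)R(u)=I+E(u),\qquad\|E(u)\|\le e^{-cL}.$$

*Proof.* The first bound follows from Lemma 6 and $r>\sqrt d$. For the rest of this proof, $A$, $D$, $X=A-P$ and $\Delta_\ell$ refer to $G^\circ$, and $\Delta_{-1}=0$. Clearly $X\Delta_0=\Delta_1$. We claim that, for $1\le\ell<L$,
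$$X\Delta_\ell\approx\Delta_{\ell+1}+(D-\mathbf 1_{\{\ell\ge2\}}I)\Delta_{\ell-1}-P\Delta_{\ell-2}.\tag{B.3}$$
Call a contribution *negligible* if it is bounded entrywise by $N^{-1+o(1)}(A+P)^s$ for some $s\le L$. Such a contribution is $\approx0$.

The $(i,j)$ entry of $X\Delta_\ell$ is $\sum_\gamma X_{i\gamma_0}X_\gamma$, over paths of length $\ell$ that end at $j$. Paths avoiding $i$ give $\Delta_{\ell+1}$, and paths with $\gamma_0=i$ give zero.

If $\gamma_s=i$ with $s\ge2$, the first $s+1$ factors run around a cycle of length at most $L$. Since $G^\circ$ has no such cycle, every nonzero term in the expansion of these factors contains a $P$. By (W1), the contribution is negligible.

The paths with $\gamma_1=i$ contribute $\sum_\eta X_\eta\sum_{k\notin\eta}X_{ik}^2$, where $\eta$ runs over paths of length $\ell-1$ from $i$ to $j$. As $G^\circ$ is simple,
$$\sum_{k\notin\eta}X_{ik}^2=D_{ii}-\sum_{s\ge1}A_{i\eta_s}+O(\log N/N).$$
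The first term gives $D\Delta_{\ell-1}$, and the last is negligible. For $s\ge2$, the edge $i\eta_s$ closes a short cycle. The first $s$ factors of $X_\eta$ must then supply a $P$, so these terms are negligible by (W1).

The term $s=1$ is present only if $\ell\ge2$. To evaluate $\sum_\eta A_{i\eta_1}X_\eta$, use
$$A_{ik}X_{ik}=X_{ik}+P_{ik}-A_{ik}P_{ik}.$$
The first summand gives $\Delta_{\ell-1}$, and the third is negligible. The second gives $P\Delta_{\ell-2}$, except that the remainder of $\eta$ must avoid $i$. The missing terms begin with a closed walk at $i$ whose first factor is $P$, so they too are negligible by (W1). This proves (B.3).

Now observe that
$$(1-u^2)(M_{G^\circ}(u)+uP)=I-uX+u^2(D-I)-u^3P.$$
Multiply by $R(u)$. By (B.3), the terms of degree at most $L$ sum to a matrix $\approx(1-u^2)I$. By Lemma 6, the terms of degrees $L+1$, $L+2$ and $L+3$ have norm at most $e^{o(L)}(\sqrt d/r)^L$. ∎

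*B.4. Completion of the proof.* Fix $k$ and work on $\mathcal E\cap\{\mathrm{ex}(T)\le k\}$. By Lemma 7, $Q=(M_{G^\circ}+uP)^{-1}=R(I+E)^{-1}$ is holomorphic and invertible on $|u|\le1/r$. Put
$$Y=Q-I,\qquad V=M_T-I-uP,\qquad\text{so that}\qquad M_G=Q^{-1}+V.$$
The matrix $M_T-I$ has bounded norm and is supported on $W\times W$. Lemmas 6 and 7 therefore give
$$\|Y\|\le e^{o(L)},\qquad\|VYV\|\le e^{-cL}.\tag{B.4}$$

Let $|u|=1/r$. Since $\Pi P\approx0$, we have $I+V\approx M_T(I-uP)$. Both factors on the right have bounded inverses, by Lemma 2 and (B). Hence so does $I+V$. Put $J=(I+V)^{-1}VY$. Then
$$J^2=(I+V)^{-1}(VYV)(I+V)^{-1}Y,$$
which has norm $o(1)$ by (B.4). Thus $J$ has spectral radius less than one, and
$$I+V+sVY=(I+V)(I+sJ)\quad\text{is invertible for }0\le s\le1,\ |u|=1/r.\tag{B.5}$$

*The non-backtracking count.* On the circle $|u|=1/r$, (B.5) deforms $M_GQ=I+V+VY$ into $I+V$ through invertible matrices. A straight segment then deforms $I+V$ into $M_T(I-uP)$. The determinants keep the same winding number, and $\det Q$ has no zeros in the disc. By the argument principle, $\det M_G$ has as many zeros in $|u|<1/r$ as $\det M_T\cdot\det(I-uP)$. By (2.1), this says that $\hat K^*_r(G)=\hat K^*_r(T)+K^*_r$.

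*The Bethe Hessian count.* On $[0,1/r]$, the matrix $Q$ is real, symmetric and invertible, and $Q(0)=I$. So it is positive definite. Fix $u=1/r$. For $0\le s\le1$, the matrix $I+sY=(1-s)I+sQ$ is also positive definite. By (B.5), the symmetric matrices
$$(I+sY)^{-1}+V=(I+V+sVY)(I+sY)^{-1}$$
are all invertible. Hence $M_G$ and $I+V$ have the same number of negative eigenvalues.

Let $P'=(I-\Pi)P(I-\Pi)\approx P$. Then $I+V\approx M_T-uP'$, and the latter matrix is block diagonal with respect to $W$ and its complement. By Weyl's inequality and (B), it has $\hat K_r(T)+K_r$ negative eigenvalues. So does $I+V$, because its eigenvalues are bounded away from zero.

Replacing $M_T$ by $I$ in the same argument gives $\hat K_r(G^\circ)=K_r$. The event we used fails with probability at most $N^{-k-1+o(1)}$, and $k$ is arbitrary. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

*C.1. Overcounts.* Suppose that the conclusions of Theorem 1 hold and that $\mathrm{ex}(T)\le\kappa$. By Lemma 4, this fails with probability at most $N^{-\kappa-1+o(1)}$. By Lemma 3, each of the two counts exceeds its target exactly when some component of $T$ belongs to $\mathcal F$.

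Such a component is a copy $\alpha\subset G$. Conversely, let $\alpha\subset G$ with $\alpha\in\mathcal A$. Since $\mathcal F$ is finite, $\alpha$ has at most $L$ edges. Every edge of a core lies on a cycle or on a path joining two cycles, so $\alpha\subset T$ by B.1. By Lemma 1 and $\mathrm{ex}(T)\le\kappa$, it is a whole component. Thus, outside an event of probability at most $N^{-\kappa-1+o(1)}$,
$$\hat K_r(G)\ne K_r\iff\hat K_r(G)>K_r\iff\hat K^*_r(G)>K^*_r\iff\alpha\subset G\text{ for some }\alpha\in\mathcal A.\tag{C.1}$$

For distinct $\alpha,\beta\in\mathcal A$, let $\alpha\cup\beta$ have multiplicities $\max(\alpha_{ij},\beta_{ij})$. Its excess is $2\kappa$ if the copies are vertex-disjoint. Otherwise it is at least $\kappa+1$, by Lemma 1. There are finitely many types of unions, so
$$\sum_{\alpha\ne\beta}N^{-e(\alpha\cup\beta)}=O(N^{-\kappa-1}).\tag{C.2}$$
The Bonferroni inequalities now give (4.1). Each $F\in\mathcal F$ has $\Theta(N^{v(F)})$ copies. Each copy has probability at most $(a/N)^{e(F)}$, and at least $(b/N)^{e(F)}$ under (C). This proves (i).

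The formula in Corollary 1 follows by counting copies, since $K^*_r=1$. When $r<n$ is close to $n$, the two bounds on $\kappa_1(r)$ in Theorem 3 agree. As $r$ increases to $n$, the finite set $\mathcal F$ eventually retains only graphs with $\rho(F)\ge n$. By the equality case of (4.2), the only such graph is $\mathsf K_{n+2}$.

*C.2. Undercounts.* The edgeless graph has count zero and probability at least $e^{-aN}$. This gives the lower bound. For the upper bound we construct a negative subspace spanned by bounded vectors, and then use concentration.

Let $u=1/r$ and $K=K_r\le\|P\|_F^2\le a^2$. Let the columns of $\Phi\in\mathbb R^{N\times K}$ be orthonormal eigenvectors with $P\Phi=\Phi\Omega$, where $\Omega$ is diagonal with entries at least $r+\varepsilon$. Since $\Phi=P\Phi\Omega^{-1}$, its entries are at most $a/\sqrt N$ in modulus. On $\mathcal E$, Lemma 6 gives $\Phi^\top R\Phi=I+o(1)$ and $\|PR\Phi-\Phi\Omega\|=O(N^{-1/3})$. By Lemma 7, $Z_0=R\Phi$ satisfies
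$$Z_0^\top M_{G^\circ}Z_0=\Phi^\top R\,(I+E-uPR)\Phi=I-u\Omega+o(1)\preceq-(\varepsilon/r-o(1))I.\tag{C.3}$$

Define $|Z|_*^2=\sum_{i,l}(1+d_i)Z_{il}^2$, where $d_i$ is the degree in $G$. Then $\|Z^\top M_{G^\circ}Z'\|\le C|Z|_*|Z'|_*$. We claim that
$$\mathbb E|\Delta_\ell\Phi|_*^2\le Cd^{\ell}\qquad(\ell\ge0).\tag{C.4}$$
This is clear for $\ell=0$. For $\ell\ge1$ and a column $\varphi$ of $\Phi$, write $(\Delta_\ell\varphi)_i=\sum_jX_{ij}\xi_j$. Here $\xi_j$ is a sum over paths from $j$ that avoid $i$, so the $\xi_j$ are independent of row $i$. Distinct paths from $j$ have distinct edge sets and hence give orthogonal terms. By (B.1), $\mathbb E\xi_j^2\le a^3d^{\ell-1}/N$. Therefore
$$\mathbb E\big[(1+d_i)(\Delta_\ell\varphi)_i^2\big]=\sum_j\big[(1+\mathbb Ed_i)\,\mathbb EX_{ij}^2+\mathbb EX_{ij}^3\big]\mathbb E\xi_j^2\le Cd^\ell/N,$$
which proves (C.4).

On $\mathcal E$, Lemma 6 gives $|Z_0-\sum_{\ell\le L}u^\ell\Delta_\ell\Phi|_*=o(1)$. Fix $\zeta>0$. By (C.4) and $u\sqrt d<1$, there is a constant $\ell_0$ such that the part of this sum with $\ell>\ell_0$ has expected squared $|\cdot|_*$-norm at most $\zeta^2$. Let $Z_1$ be the part with $\ell\le\ell_0$.

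The entries in row $i$ of $\sqrt NZ_1$ are bounded by $a\sum_{\ell\le\ell_0}((A+P)^\ell\mathbf 1)_i$. This variable and $d_i$ have bounded moments of every fixed order. Indeed, each moment is a sum over finitely many connected patterns rooted at $i$, in which every distinct pair contributes $O(1/N)$. Let $Z_2$ be obtained from $Z_1$ by setting to zero the entries of modulus greater than $C_0/\sqrt N$. For a large constant $C_0$, we then have $\mathbb E|Z_1-Z_2|_*^2\le\zeta^2$.

By Markov's inequality, with probability at least $1/2$, the event $\mathcal E$ holds, $|Z_0|_*\le C$ and $|Z_0-Z_2|_*\le C\zeta$. Here $C$ does not depend on $\zeta$. On $\mathcal E$ we also have
$$\|Z_2^\top(M_G-M_{G^\circ})Z_2\|=O(e(T)/N)=o(1).$$
Take $\zeta$ small and put $c_0=\varepsilon/(2r)$. By (C.3), the variable
$$\Psi(G)=\min\big\{\lambda_{\max}(Z^\top M_GZ):Z\in[-C_0,C_0]^{N\times K}\big\}$$
satisfies $\mathbb P(\Psi\le-c_0N)\ge1/2$.

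Adding or deleting one edge changes $\Psi$ by at most a constant. Reveal the Bernoulli variables one at a time. The Doob martingale of $\Psi$ has bounded increments. Its total conditional variance is $O(N)$, because the Bernoulli means sum to at most $aN/2$. The inequality of Freedman (1975) bounds the probability of a deviation $x$ by $2\exp(-cx^2/(N+x))$. Taking $x=c_0N/3$ gives first $\mathbb E\Psi\le-2c_0N/3$, and then $\mathbb P(\Psi\ge0)\le e^{-cN}$. Finally, $\Psi<0$ implies $\hat K_r(G)\ge K$. ∎

## Appendix D. Proofs for the Stopping Times

*D.1. Proof of Theorem 4.* Parts (ii) and (iii) are union bounds based on Theorems 1 and 2. In (iii), only the first window must be free of overcounts.

For (i), note that $\chi(\alpha)>0$, so $\lambda_N=\Theta(N^{-\kappa})$. Fix $x>0$. For $\alpha\in\mathcal A$ and $\theta<t\le x/\lambda_N$, let $I_{\alpha,t}$ indicate that $\alpha\subset G_t$ and $\alpha\not\subset G_{t-1}$. Let $S$ be the sum of these indicators. There are $O(N^\kappa)$ windows, so (C.1) holds in all of them with probability $1-o(1)$. With probability $1-o(1)$, the first window contains no copy. Thus
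$$\mathbb P(\hat\tau>x/\lambda_N)=\mathbb P(S=0)+o(1).$$

Up to $O(N^{-s-1})$, a pair has multiplicity at least $s$ in one summed window with probability $\binom\theta sp_{ij}^s$. For two consecutive windows the probability is $\binom{\theta-1}sp_{ij}^s$. For union windows and $s=1$, the corresponding values are $wp_{ij}$ and $(w-\delta)p_{ij}$. By independence of the pairs,
$$\mathbb EI_{\alpha,t}=\chi(\alpha)\prod_{i<j} p_{ij}^{\alpha_{ij}}+O(N^{-e(\alpha)-1}),$$
so $\mathbb ES\to x$.

Call $(\alpha,t)$ and $(\beta,s)$ *neighbors* if $\alpha$ and $\beta$ share a vertex, whatever the times. Each indicator is independent of the family of its non-neighbors. Theorem 1 of Arratia et al. (1989) gives
$$|\mathbb P(S=0)-e^{-\mathbb ES}|\le b_1+b_2.$$
Here $b_1$ sums $\mathbb EI_{\alpha,t}\,\mathbb EI_{\beta,s}$ over neighbors, and $b_2$ sums $\mathbb E[I_{\alpha,t}I_{\beta,s}]$ over distinct neighbors. A proportion $O(1/N)$ of the copies of each type meet a given copy, so $b_1=O(1/N)$. We split $b_2$ into three parts.

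1. Suppose that $|t-s|>\log^2N$. W.o.p. every pair is redrawn between the two windows. Given this event, the windows are independent and have their stationary law. This part is therefore $O(b_1)+o(1)$.
2. Suppose that $|t-s|\le\log^2N$ and $\alpha\ne\beta$. The joint probability is at most $CN^{-e(\alpha\cup\beta)}$. By (C.2), this part is $O(\log^2N/N)$.
3. Suppose that $\alpha=\beta$ and $0<t-s\le\log^2N$. Then $\alpha\subset G_s$, and some pair of $\alpha$ is redrawn to $1$ at time $t$. These events are independent, so the joint probability is $O(N^{-e(\alpha)-1})$. This part, with its symmetric counterpart, is $O(\log^2N/N)$.

Hence $\mathbb P(\lambda_N\hat\tau>x)\to e^{-x}$.

For convergence of the mean, divide time into blocks of $\lceil1/\lambda_N\rceil$ layers separated by gaps of $\lceil\log^2N\rceil$ layers. Given the past, all pairs are redrawn in the next gap with probability $1-o(1)$. The following block is then a fresh stationary sequence. By the limit just proved, the count is nonconstant on this block with probability $1-e^{-1}+o(1)$, and this forces an alarm. So $\lambda_N\hat\tau$ has geometric tails uniformly in $N$, and $\lambda_N\mathbb E\hat\tau\to1$. ∎

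*D.2. Proof of Theorem 5.* If all counts up to $t_*$ equal their targets, then $\hat\tau=t_*$. The same holds for $\hat\tau^\circ$ and the pruned counts. If the counts at $\theta$ and $t_-$ are correct and no undercount occurs between them, then $\hat\tau^-=t_-$. Apply Theorems 1 and 2 with a union bound. ∎

*D.3. Proof of Corollary 2.* Restore the diagonals of $p$ and $\tilde p$. This changes Frobenius norms and eigenvalues by $o(1)$. For $\bar p=(p+\tilde p)/2$, the parallelogram law gives $\|\bar p\|_F^2\le\|p\|_F^2-\eta^2/5$. Write $\mu_j$ for the $j$th largest eigenvalue. All eigenvalues lie in $[0,a]$ and $p$ has rank at most $K$. So some $j\le K$ satisfies
$$\mu_j(p)-\mu_j(\bar p)\ge g:=\eta^2/(10Ka).$$
Choose an even $\theta$ with $\theta g>\sqrt{\theta a}+3K+2$. The interval
$$\big(\max\{\sqrt{\theta a},\,\theta\mu_j(\bar p)\},\ \theta\mu_j(p)\big)$$
contains more than $3K$ points of $\mathbb Z+\frac12$. The matrices $\theta p$ and $\theta\bar p$ have at most $3K$ nonzero eigenvalues between them. Hence one of these points, $r$, is at distance at least $1/2$ from both spectra. It is among the monitored levels, and $K_r(\theta\bar p)<j\le K_r(\theta p)$.

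At time $\tau+\theta/2-1$, the window mean is the off-diagonal part of $\theta\bar p$. By Theorem 2 with $d=\theta a$, the rule at level $r$ has stopped by then with probability $1-O(1/N)$. The number of levels is bounded. An alarm before $\tau$ requires an overcount in the first window or an undercount in a later one, which has probability $O(1/N+\tau e^{-c'N})$ for some $c'>0$. Taking $c=c'/2$ completes the proof. ∎

## References

- ARRATIA, R., GOLDSTEIN, L. and GORDON, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17**, 9–25.
- BARUCCA, P., LILLO, F., MAZZARISI, P. and TANTARI, D. (2018). Disentangling group and link persistence in dynamic stochastic block models. *J. Stat. Mech.*, 123407.
- BASS, H. (1992). The Ihara–Selberg zeta function of a tree lattice. *Internat. J. Math.* **3**, 717–797.
- BORDENAVE, C., LELARGE, M. and MASSOULIÉ, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.* **46**, 1–71.
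- CHEN, C.-F., GARZA-VARGAS, J., TROPP, J.A. and VAN HANDEL, R. (2024). A new approach to strong convergence. arXiv:2405.16026.
- DONG, D. and MCKENZIE, T. (2026). The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.
- FREEDMAN, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.
- FRIEDMAN, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195**(910).
- FRIEDMAN, J. and KOHLER, D.-E. (2014). The relativized second eigenvalue conjecture of Alon. arXiv:1403.3462.
- HOPKINS, S.B., HUA, Y., MOHANTY, S., RAJARAMAN, A. and STEURER, D. (2026). Optimal robust community detection. arXiv:2611.25157.
- HWANG, N., XU, J., BHATTACHARYYA, S. and CHATTERJEE, S. (2022). The Bethe Hessian and information theoretic approaches for online change-point detection in network data. *Sankhya A* **84**. doi:10.1007/s13171-021-00248-1.
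- KOTANI, M. and SUNADA, T. (2000). Zeta functions of finite graphs. *J. Math. Sci. Univ. Tokyo* **7**, 7–25.
- KRZAKALA, F., MOORE, C., MOSSEL, E., NEEMAN, J., SLY, A., ZDEBOROVÁ, L. and ZHANG, P. (2013). Spectral redemption in clustering sparse networks. *Proc. Natl. Acad. Sci.* **110**, 20935–20940.
- LORDEN, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Stat.* **42**, 1897–1908.
- MASSOULIÉ, L. (2014). Community detection thresholds and the weak Ramanujan property. *Proc. 46th ACM Symposium on Theory of Computing*, 694–703.
- MOHANTY, S., RAGHAVENDRA, P. and WU, D.X. (2024). Robust recovery for stochastic block models, simplified and generalized. *Proc. 56th ACM Symposium on Theory of Computing*.
- PAGE, E.S. (1954). Continuous inspection schemes. *Biometrika* **41**, 100–115.
- SAADE, A., KRZAKALA, F. and ZDEBOROVÁ, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems*, 406–414.
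- STANLEY, R.P. (1987). A bound on the spectral radius of graphs with $e$ edges. *Linear Algebra Appl.* **87**, 267–269.
- STEPHAN, L. and MASSOULIÉ, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* **5**, 201–271.
- STEPHAN, L. and ZHU, Y. (2025). Community detection with the Bethe-Hessian. *Conference on Learning Theory*. arXiv:2411.02835.
- YU, Y., MADRID PADILLA, O.H., WANG, D. and RINALDO, A. (2021). Optimal network online change point localisation. arXiv:2101.05477.
- ZHANG, M., XIE, L. and XIE, Y. (2019). Spectral CUSUM for online network structure change detection. arXiv:1910.09083.
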